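# On the irregular directions of a multifunction and a codimension-one criterion for metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the set of directions in which a multifunction fails to be metrically regular can be. For a closed-graph multifunction between finite dimensional spaces it cannot consist of the zero direction alone, provided the range space has dimension at least two and the reference point is not isolated in the graph. For the sum of a strictly differentiable mapping and a generalized polyhedral multifunction between arbitrary Banach spaces we determine the set exactly. It consists of the closures of finitely many degenerate sheets and folds of the linearized graph. If there is no degenerate sheet, its projection to the range space is empty or of pure codimension one, and finitely many fold normals generate all abnormal multipliers. For closed semialgebraic multifunctions into $\mathbb R^m$ whose graph has local dimension at least $m-1$ everywhere, the critical values have the same purity after a generic linear perturbation.

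**Key words.** Directional metric regularity, generalized polyhedral multifunction, critical values, Aubin property

**AMS subject classification.** 49J53, 90C31, 14P10

## 1 Introduction

This paper is concerned with the ways in which metric regularity can fail for multifunctions
$$M(x)=F(x)+S(x)\tag{1}$$
between Banach spaces $X$ and $Y\ne\{0\}$. Here $F$ is strictly differentiable at a point $\bar x$ with $0\in M(\bar x)$, and $S$ is *generalized polyhedral*. This means that $\operatorname{gph}S$ is a finite union of components, each cut out of a closed affine subspace by finitely many continuous linear inequalities. Complementarity systems and variational inequalities over polyhedra have this form [8].

Gfrerer [7, 8] studied metric regularity in a direction $w\in X\times Y$; the definition is recalled in Section 2. For $w=0$ it is ordinary metric regularity, which implies regularity in all other directions.

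**Definition 1.** For $M:X\rightrightarrows Y$ and $\bar z\in\operatorname{gph}M$, the set $\Sigma(M,\bar z)$ of *irregular directions* consists of all $w$ such that $M$ is not metrically regular in direction $w$ at $\bar z$.

If $M$ is not metrically regular, how small can $\Sigma(M,\bar z)$ be? In particular, can it be $\{0\}$? Two examples show what an answer has to exclude.

**Example 1.** For $M(x)=|x|$ on $\mathbb R$ we have $\Sigma(M,0)=\{0\}$. The same holds at every isolated point of a graph.

**Example 2.** If $\operatorname{gph}M$ is a closed convex cone, then $\Sigma(M,0)$ consists of the graph points whose value is not interior to the range. This follows from the Robinson–Ursescu theorem and Lemma 2 below. For the second-order cone
$$\operatorname{gph}M=\{(x,(s,\eta))\in\mathbb R\times\mathbb R^m\mid x,s\ge0,\ xs\ge\|\eta\|^2\},$$
the irregular directions form the single ray $\mathbb R_+\times\{0\}$, however large $m$ is.

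Next let $(\theta_k)\subset(0,\pi)$ be dense. Define $M:\ell_2\rightrightarrows\mathbb R^2$ by $M(x)=\sum_k2^{-k}x_k(\cos\theta_k,\sin\theta_k)$ for $x\ge0$, and $M(x)=\emptyset$ otherwise. The nonzero points of the domain are mapped onto the open upper half-plane, so $\Sigma(M,0)=\{0\}$.

Regularity of (1) in one prescribed direction is characterized in [8, Theorem 5] by a coderivative condition together with closed range conditions for groups of components. Later work, such as [1] in finite dimensions and [16] in Asplund spaces, has developed directional sufficient conditions for subregularity. The criterion of Gfrerer and Outrata [10] for the Aubin property uses only nonzero directions, but it also assumes that the linearized inclusion is solvable for every parameter. We know of no result on the size of $\Sigma(M,\bar z)$.

The closest classical statement is that a piecewise affine mapping of $\mathbb R^m$ into itself is open if and only if it is coherently oriented [18], a condition that can be checked across the facets of its cells. For semialgebraic multifunctions into $\mathbb R^m$, Ioffe's Sard theorem [12] bounds the dimension of the critical values from above by $m-1$. Our results are lower bounds of the same size:

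- In finite dimensions, a closed-graph multifunction can have $\Sigma(M,\bar z)=\{0\}$ only if $\dim Y=1$ or $\bar z$ is isolated in the graph (Theorem 2). With at least two parameters, the solvability assumption of [10] can therefore be replaced by the existence of one nonzero solution of the linearized inclusion (Corollary 1).
- For (1) in arbitrary Banach spaces, regularity fails in exactly two ways (Theorem 3). Either a flat piece of the linearized graph spans a subspace that does not project onto $Y$, or the linearized graph folds along a hyperplane of $Y$.
- For a closed semialgebraic graph of local dimension at least $m-1$ everywhere, and after a generic linear perturbation, Ioffe's bound is attained near every irregular point (Theorem 6).

Section 2 treats arbitrary closed graphs. Section 3 develops the geometry of generalized polyhedral cones. Section 4 applies it to (1) and also yields the regularity modulus and a second-order test for subregularity. Section 5 treats the semialgebraic case.

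We write $\pi(x,y)=y$ and denote distance by $\mathrm d$. Product norms lie between the maximum and the sum of the norms of the components. As in [8], $T$, $N$, $C$ and $D^*$ denote the contingent cone, limiting normal cone, contingent derivative and (directional) limiting coderivative. All graphs are closed, at least near the points under consideration.

## 2 Directional metric regularity and removable sets of values

For $z\in\operatorname{gph}M$, let $\operatorname{reg}M(z)\in[0,\infty]$ be the infimum of all $\kappa$ such that
$$\mathrm d(x,M^{-1}(y))\le\kappa\,\mathrm d(y,M(x))\tag{2}$$
for all $(x,y)$ near $z$. We call $z$ *irregular* if $\operatorname{reg}M(z)=\infty$. The function $\operatorname{reg}M$ is upper semicontinuous, so the irregular points form a closed set. *Metric subregularity* at $(\bar x,\bar y)$ means that (2) holds for $y=\bar y$ and all $x$ near $\bar x$.

For $w\neq0$ put
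$$V_{\rho,\delta}(w)=\{0\}\cup\Big\{z\ \Big|\ 0<\|z\|\le\rho,\ \Big\|\frac z{\|z\|}-\frac w{\|w\|}\Big\|\le\delta\Big\}.$$

**Definition 2** ([7]). $M$ is *metrically regular in direction* $w\ne0$ at $\bar z$ if, for some $\rho,\delta,\kappa>0$, inequality (2) holds at all $z=(x,y)\in\bar z+V_{\rho,\delta}(w)$ with $\mathrm d(z,\operatorname{gph}M)\le\delta\|z-\bar z\|$. Regularity in direction $0$ means $\operatorname{reg}M(\bar z)<\infty$.

We use four standard facts [4, 6, 17].

**(F1)** $\operatorname{reg}M(\bar x,\bar y)$ equals the Aubin modulus of $M^{-1}$. This is the infimum of all $\kappa$ such that $\mathrm d(x_0,M^{-1}(y))\le\kappa\|y-y_0\|$ for all $(x_0,y_0)\in\operatorname{gph}M$ near $(\bar x,\bar y)$ and all $y$ near $\bar y$.

**(F2)** (Lyusternik–Graves.) If $\operatorname{reg}M(x,y)\le\kappa$, $g$ is $\ell$-Lipschitz near $x$ and $\kappa\ell<1$, then $\operatorname{reg}(M+g)(x,y+g(x))\le\kappa/(1-\kappa\ell)$.

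**(F3)** (Mordukhovich.) In Euclidean spaces,
$$1/\operatorname{reg}M(z)=\inf\{\|x^*\|\mid(x^*,y^*)\in N(z;\operatorname{gph}M),\ \|y^*\|=1\}.$$

**(F4)** (Ekeland.) Let $\varphi\ge0$ be continuous on a complete metric space with metric $\varrho$, and let $z_0$ be given. Then there is $z$ with $\varphi(z)+\varrho(z,z_0)\le\varphi(z_0)$ and $\varphi(z')+\varrho(z',z)>\varphi(z)$ for all $z'\ne z$.

The first lemma is a familiar path-lifting principle.

**Lemma 1.** *Let $(x_0,y_0)\in\operatorname{gph}M$, $y_1\in Y$ and $\kappa>0$. Suppose that for every graph point $(x,y)$ with $y\in[y_0,y_1)$ and $\|x-x_0\|\le\kappa\|y-y_0\|$ there is a graph point $(x',y')$ with $y'\in(y,y_1]$ and $\|x'-x\|\le\kappa\|y'-y\|$. Then some $x_1\in M^{-1}(y_1)$ satisfies $\|x_1-x_0\|\le\kappa\|y_1-y_0\|$.*

*Proof.* Apply (F4) to $\varphi(x,y)=\|y-y_1\|$ on the part of the graph lying over $[y_0,y_1]$, with the metric $\max\{\|x-x'\|/\kappa,\|y-y'\|\}$. The resulting point $(x,y)$ satisfies $\|x-x_0\|\le\kappa\|y-y_0\|$. If $y\ne y_1$, the point $(x',y')$ of the hypothesis violates the strict inequality in (F4). □

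A point $(x',y')$ as in the hypothesis exists whenever $\operatorname{reg}M(x,y)<\kappa$.

**Lemma 2.** *$M$ is metrically regular in direction $w\ne0$ at $\bar z$ if and only if, for some $\rho,\delta>0$, $\operatorname{reg}M$ is bounded on the graph points in $\bar z+V_{\rho,\delta}(w)$ other than $\bar z$.*

*Proof.* Take $\bar z=0$. In Definition 2, each nonzero graph point in $V_{\rho/2,\delta/2}(w)$ is interior to the set on which (2) is required. This gives necessity.

Conversely, suppose $\operatorname{reg}M<\kappa$ at the indicated points, with $\delta\le1$. Put $\delta'=\delta/(8(2+\kappa))$. Let $z=(x,y)\in V_{\rho/2,\delta'}(w)$ satisfy $t=\|z\|>0$ and $\mathrm d(z,\operatorname{gph}M)\le\delta't$. The ball of radius $\delta t/4$ about $z$ lies in $V_{\rho,\delta}(w)\setminus\{0\}$. Hence Lemma 1 applies from any graph point $z_0=(x_0,y_0)$ with $\|z_0-z\|<2\delta't$, and gives
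$$\mathrm d(x,M^{-1}(y))\le\|x-x_0\|+\kappa\|y-y_0\|.$$
If $\mathrm d(y,M(x))<2\delta't$, take $x_0=x$ and pass to the infimum over $y_0$. Otherwise any such $z_0$ gives the bound $2(1+\kappa)\delta't$. In both cases (2) holds with constant $1+\kappa$. □

If $\operatorname{gph}M$ is a cone, $\operatorname{reg}M$ is constant on open rays. By Lemma 2, $\Sigma(M,0)$ is then the set of irregular points.

**Definition 3.** A set $E\subset Y$ is *thin* if the pairs $(y,y')$ with $[y,y']\cap E=\emptyset$ are dense in $Y\times Y$.

These are the intervally thin sets of Tabor and Tabor [19]. Their removability for intrinsic metrics is studied in [13], and the next proof follows the same idea.

A finite union of closed affine subspaces of codimension at least two is thin, because for each subspace the admissible pairs form an open dense set. A subset of $\mathbb R^m$ with zero $(m-1)$-dimensional Hausdorff measure is also thin, because almost every line of a given direction misses it.

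**Theorem 1.** *Let $U$ be relatively open in $\operatorname{gph}M$, and let $R$ be a dense subset of $U$ such that $\pi(U\setminus R)$ is thin. If $\operatorname{reg}M\le\kappa$ on $R$, then $\operatorname{reg}M\le\kappa$ on $U$.*

*Proof.* Fix $(\bar x,\bar y)\in U$ and $\kappa'>\kappa$. Let $(x_0,y_0)$ be a graph point near $(\bar x,\bar y)$, let $y$ be near $\bar y$, and let $\varepsilon>0$ be small.

Approximate $(x_0,y_0)$ by a point of $R$. Since $M$ is open there, all nearby values have nearby preimages. By thinness we can therefore choose a segment $[a,y_1]$ missing $\pi(U\setminus R)$, with $y_1$ arbitrarily close to $y$ and with $a$ the value of a graph point arbitrarily close to $(x_0,y_0)$. Lemma 1 lifts this segment. We obtain a graph point $(x_1,y_1)$ with
$$\|y_1-y\|<\varepsilon,\qquad\|x_1-x_0\|<\kappa'\|y-y_0\|+\varepsilon.$$
Repeat the step from $(x_1,y_1)$ with $\varepsilon/2$, then with $\varepsilon/4$, and so on. The points stay near $(\bar x,\bar y)$ and converge to a graph point $(x,y)$ with
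$$\|x-x_0\|\le\kappa'\|y-y_0\|+2(1+\kappa')\varepsilon.$$
The claim follows from (F1). □

A uniform bound is needed here: the complex square $\zeta\mapsto\zeta^2$ is irregular only at the origin. In finite dimensions, directional regularity supplies such a bound.

**Theorem 2.** *Let $\dim Y\ge2$ and let $\bar z$ be a nonisolated point of $\operatorname{gph}M$. Then*
$$\operatorname{reg}M(\bar z)=\limsup_{z\to\bar z,\ z\in\operatorname{gph}M\setminus\{\bar z\}}\operatorname{reg}M(z).\tag{3}$$
*If, in addition, $X$ and $Y$ are finite dimensional, then $M$ is metrically regular near $\bar z$ if and only if it is metrically regular at $\bar z$ in every nonzero direction.*

*Proof.* A point of $Y$ is thin. Thus (3) follows from upper semicontinuity and Theorem 1 with $R=U\setminus\{\bar z\}$. If all nonzero directions are regular, Lemma 2 and compactness of the unit sphere show that the right side of (3) is finite. The converse is immediate. □

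**Corollary 1.** *Let $\Phi:\mathbb R^l\times\mathbb R^n\rightrightarrows\mathbb R^m$, $l\ge2$, have closed graph and be metrically subregular at $((\bar p,\bar x),0)$. Suppose that the inclusion $0\in C\Phi(\bar p,\bar x,0)(q,u)$ has a nonzero solution, and that every nonzero solution satisfies*
$$(q^*,0)\in D^*\Phi((\bar p,\bar x,0);(q,u,0))(y^*)\ \Longrightarrow\ q^*=0.\tag{4}$$
*Then $p\mapsto\{x\mid0\in\Phi(p,x)\}$ has the Aubin property near $(\bar p,\bar x)$.*

*Proof.* Put $\Omega=\Phi^{-1}(0)$ and $\bar z=(\bar p,\bar x)$. By subregularity, each solution $(q,u)$ is tangent to $\Omega$, so $\bar z$ is not isolated in $\Omega$.

Suppose the conclusion fails. Apply (3) and (F3) to the inverse of the solution mapping. This gives $z_k\to\bar z$ in $\Omega\setminus\{\bar z\}$ and $(q_k^*,x_k^*)\in N(z_k;\Omega)$ with $\|q_k^*\|=1$ and $x_k^*\to0$.

For large $k$, $\Phi$ is subregular at $(z_k,0)$ with a common modulus $\kappa$. Under this condition each $z^*\in N(z_k;\Omega)$ belongs to $D^*\Phi(z_k,0)(y^*)$ for some $y^*$ with $\|y^*\|\le\kappa\|z^*\|$; see [11]. Choose such multipliers $y_k^*$ for $(q_k^*,x_k^*)$. Pass to a subsequence along which $q_k^*$, $y_k^*$ and $(z_k-\bar z)/\|z_k-\bar z\|$ converge. The limits contradict (4). □

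In [10, Theorem 4.4] this conclusion is reached under the assumption that the linearized inclusion has a solution $u$ for *every* $q$. For $l\ge2$, one nonzero solution is enough. For $l=1$ it is not, as $\Phi(p,x)=p-|x|$ shows.

## 3 Sheets and folds of generalized polyhedral cones

In this section we consider a cone
$$G=\bigcup_{i=1}^pK_i,\qquad K_i=\{z\in L_i\mid\langle z_j^*,z\rangle\le0,\ j\in J_i\},\tag{5}$$
where the $L_i\subset X\times Y$ are closed subspaces and $(z_j^*)$ is a finite family of continuous functionals. Put
$$I(z)=\{i\mid z\in L_i\},\qquad J(z)=\{j\mid\langle z_j^*,z\rangle=0\},\qquad L_{i,J}=L_i\cap\bigcap_{j\in J}\ker z_j^*.$$
Near any $z\in G$, the set $G$ coincides with $z+T(z)$, where
$$T(z):=T(z;G)=\bigcup_{i:\,z\in K_i}\{h\in L_i\mid\langle z_j^*,h\rangle\le0,\ j\in J_i\cap J(z)\}.\tag{6}$$

Two points of $G$ lie in the same *stratum* if they have the same set $I(z)$ and give each $z_j^*$ the same sign. There are finitely many strata, and a stratum that meets $K_i$ lies in $K_i$. The stratum $\sigma$ through $z$ is an open subset of
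$$L_\sigma:=\bigcap_{i\in I(z)}L_{i,J(z)}.$$
It arises from an open convex cone in $L_\sigma$ by deleting finitely many proper closed subspaces. Hence $\operatorname{cl}\sigma$ is given in $L_\sigma$ by finitely many linear inequalities. By (6), $T(z)$ is the same cone $T_\sigma$ for all $z\in\sigma$, and $T_\sigma+L_\sigma=T_\sigma$.

**Definition 4.**

1. A stratum $\sigma$ is a *sheet* if $T_\sigma=L_\sigma$. A sheet is *degenerate* if $\pi L_\sigma\ne Y$.
2. A stratum $\sigma$ is a *fold* if there is a unit functional $y_\sigma^*\in Y^*$, its *normal*, such that
$$\pi L_\sigma=\ker y_\sigma^*,\qquad\pi T_\sigma=\{v\mid\langle y_\sigma^*,v\rangle\ge0\}.$$

If a sheet $\sigma$ lies in $K_i$, then $L_\sigma$ is the linear hull of $K_i$. Degeneracy is thus a property of a single component. We call $K_i$ *full* if $\pi K_i$ has nonempty interior; in that case $\pi L_i=Y$.

**Lemma 3.** *Let $L\subset X\times Y$ be a closed subspace such that $\pi L$ is closed. Let $K\subset L$ be defined by finitely many continuous homogeneous linear inequalities, and let $L^0$ be the subspace on which they all hold with equality. Then $\pi L^0$ and $\pi K$ are closed, and there is $\gamma>0$ such that*
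$$\mathrm d(z,K\cap\pi^{-1}(v))\le\gamma\|\pi z-v\|\qquad\forall z\in K,\ v\in\pi K.$$

*Proof.* The space $\pi L^0$ is the range of a bounded operator and has finite codimension in the Banach space $\pi L$, so it is closed. The cone $\pi K$ is the sum of $\pi L^0$ and a finitely generated cone, so it is closed too. The estimate is Hoffman's lemma for operators with closed range [8, Theorem 1], applied to $\pi|_L$. □

Intersections of several $L_i$ may have nonclosed projections even if every component is full. The next lemma lets us avoid these intersections.

**Lemma 4.** *Let $z\in K_i$. Arbitrarily near $z$ there are points of $K_i$ whose stratum $\sigma$ satisfies $L_\sigma=L_{i,J(z)}$ and $T_\sigma\subset T(z)$.*

*Proof.* Put $L'=L_{i,J(z)}$. Choose $z'\in L'$ near $z$ and outside every $L_k$ that does not contain $L'$. Then $z'$ and $z$ give all functionals the same signs, and
$$I(z')=\{k\mid L'\subset L_k\}\subset I(z).$$
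The claims follow from the definition of $L_\sigma$ and from (6). □

The central step is to show that, away from degenerate sheets, only a fold can obstruct motion in $Y$.

**Lemma 5.** *There is $\gamma>0$ such that the following holds at every $z\in G$ outside the closures of the degenerate sheets.*

1. *Near $z$, the set $G$ is the union of its full components.*
2. *If $e\in Y$ satisfies $\langle y_\sigma^*,e\rangle\ge0$ for all folds $\sigma$ with $z\in\operatorname{cl}\sigma$, then $e=\pi h$ for some $h\in T(z)$ with $\|h\|\le\gamma\|e\|$.*

*Proof.* In any nonempty relatively open subset of $G$, choose a point minimizing $|I(\cdot)|+|J(\cdot)|$. These index sets can only shrink nearby, so all nearby points of $G$ belong to the same stratum. That stratum is a sheet. Thus the sheets are dense in $G$. By the open mapping theorem, a nondegenerate sheet has open projection and hence lies in a full component. Since components are closed, the first claim follows.

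Consequently $P:=\pi T(z)$ is the union of the cones $\pi T(z;K_i)$ over the full components containing $z$. It has nonempty interior. By Lemma 3 it is closed, and each $e\in P$ has a preimage in $T(z)$ of norm at most $\gamma\|e\|$. Only finitely many cones occur, so $\gamma$ can be chosen independently of $z$.

It remains to show that for $e\notin P$ there is a fold $\sigma$ with $z\in\operatorname{cl}\sigma$ and $\langle y_\sigma^*,e\rangle<0$. For full $K_i$, the subspaces $\pi L_{i,J}$ are closed by Lemma 3. Let $D$ be the union of those of codimension at least two. Then $D+\mathbb Re$ is a finite union of proper closed subspaces. Since $P$ is a closed cone with nonempty interior, there is a small vector $a$ with
$$a\in P,\qquad a\notin D+\mathbb Re,\qquad a+e\notin P.$$
Let $v$ be the last point of the segment from $a$ to $a+e$ that lies in $P$. Then $v\notin D$, and $v+te\notin P$ for small $t>0$.

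Write $v=\pi h$, where $h\in T(z;K_i)$ and $K_i$ is full. Put $z'=z+\varepsilon h\in K_i$ with $\varepsilon>0$ small. This point has two properties.

First, $e\notin\pi T(z')$. Indeed, if $h'\in T(z')$ and $\pi h'=e$, then $z'+th'\in G$ for small $t>0$. This gives $\varepsilon h+th'\in T(z)$ and $v+(t/\varepsilon)e\in P$, a contradiction.

Second, $\pi L_{i,J(z')}$ has codimension at most one. For small $\varepsilon$, each $z_j^*$ that vanishes at $z'$ also vanishes at $z$ and hence at $h$. Thus $\pi L_{i,J(z')}$ contains $v$, which is not in $D$.

Apply Lemma 4 at $z'$. We obtain a stratum $\sigma\subset K_i$ such that $e\notin\pi T_\sigma$ and $\pi L_\sigma$ is closed of codimension at most one. The cone $\pi T_\sigma$ is invariant under translation by $\pi L_\sigma$, differs from $Y$, and has nonempty interior because $K_i$ is full. It is therefore a closed half-space with boundary $\pi L_\sigma$. So $\sigma$ is a fold and $\langle y_\sigma^*,e\rangle<0$.

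Finally, the construction can be carried out in a neighborhood of $z$ that meets only strata whose closures contain $z$. Hence $z\in\operatorname{cl}\sigma$. □

## 4 First-order and second-order criteria in codimension one

Let $M$ be given by (1), and put $\bar z=(\bar x,0)$. Define
$$G=\{(u,\nabla F(\bar x)u+s)\mid(u,s)\in T((\bar x,-F(\bar x));\operatorname{gph}S)\}.$$
This cone has the form (5), and sheets and folds refer to any fixed such representation. Let $M_0$ be the multifunction with graph $G$, and put $r(u)=F(\bar x+u)-F(\bar x)-\nabla F(\bar x)u$. The mapping
$$(u,v)\mapsto(\bar x+u,\ v+r(u))\tag{7}$$
identifies $G$ near $0$ with $\operatorname{gph}M$ near $\bar z$. By strict differentiability, the Lipschitz constant of $r$ on a ball about $0$ tends to zero with the radius.

**Theorem 3.** *Let $X,Y$ be Banach spaces and let $M$ be given by (1). Then*
$$\Sigma(M,\bar z)=\bigcup\{\operatorname{cl}\sigma\mid\sigma\text{ is a degenerate sheet or a fold of }G\}.\tag{8}$$

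*Proof.* We first reduce to $M_0$. Up to translation, (7) moves $z\in G$ by $o(\|z\|)$, so it preserves the limiting directions of sequences. By (F2), along a sequence tending to $0$ in $G$ the moduli of $M_0$ are eventually bounded if and only if the corresponding moduli of $M$ are. Lemma 2, together with (F2) for the zero direction, gives $\Sigma(M,\bar z)=\Sigma(M_0,0)$. This is the closed set of irregular points of $M_0$.

If $z$ belongs to a degenerate sheet or a fold, then $\pi T(z)\ne Y$. Since $G$ coincides with $z+T(z)$ near $z$, the multifunction $M_0$ is not open at $z$. This proves the inclusion $\supset$.

Now let $w\in G$ lie outside the right side of (8). The same is true of every $z\in G$ near $w$. By Lemma 5, for each such $z$ and each $e\in Y$ there is $h\in T(z)$ with $\pi h=e$ and $\|h\|\le\gamma\|e\|$. Moreover $z+th\in G$ for small $t>0$. Lemma 1 and (F1) give $\operatorname{reg}M_0(w)\le\gamma$. □

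For $w=(u,v)\in G$, the abnormal multipliers used in [8] are
$$\Lambda(w)=\{y^*\mid0\in\nabla F(\bar x)^*y^*+D^*S((\bar x,-F(\bar x));(u,v-\nabla F(\bar x)u))(y^*)\}.$$
By [8, Lemma 6], this coderivative is given by the union of the Fréchet normal cones at nearby points in the given direction. In our notation, $y^*\in\Lambda(w)$ if and only if $y^*$ is nonnegative on $\pi T_\tau$ for some stratum $\tau$ with $w\in\operatorname{cl}\tau$.

**Corollary 2.** *Let $M$ be given by (1).*

1. *$M$ is metrically regular near $\bar z$ if and only if $G$ has no degenerate sheet and no fold.*
2. *If $\dim Y\ge2$ and $\bar z$ is not isolated in $\operatorname{gph}M$, then regularity in all nonzero directions implies metric regularity.*
3. *Suppose there is no degenerate sheet. Then $\pi\Sigma(M,\bar z)$ is a finite union of closed convex cones, each with nonempty interior in a closed hyperplane containing it. If $M$ is regular in all directions $(u,v)$ with $v$ outside some thin set, then $M$ is metrically regular.*
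4. *If $w\in G$ lies outside the closures of the degenerate sheets, then $\operatorname{conv}\Lambda(w)$ is the convex cone generated by the normals of the folds $\sigma$ with $w\in\operatorname{cl}\sigma$.*

*Proof.* Part 1 follows from (8).

For part 2, a fold contains a nonzero point when $\dim Y\ge2$, and a sheet contains one unless $G=\{0\}$. The latter would make $\bar z$ isolated.

For part 3, let $\sigma$ be a fold. The cone $\pi(\operatorname{cl}\sigma)$ is closed by Lemma 3, and $\pi\sigma$ is open in $\ker y_\sigma^*$ by the open mapping theorem. A nonempty open subset of a closed hyperplane is not thin.

For part 4, the indicated normals belong to $\Lambda(w)$. Conversely, let $y^*\ge0$ on $\pi T_\tau$, where $w\in\operatorname{cl}\tau$. Choose $z\in\tau$ so close to $w$ that $z\in\operatorname{cl}\sigma$ implies $w\in\operatorname{cl}\sigma$ for every stratum $\sigma$. By Lemma 5, $y^*$ is nonnegative wherever all the indicated normals are. The Farkas lemma finishes the proof. □

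Part 1 may be compared with [8, Theorem 5]. That criterion examines the ranges of sums over groups of components, and all limiting multipliers. Here surjectivity is tested for single components. Multipliers are tested only where $\pi L_\sigma$ is a hyperplane, which determines them up to a scalar factor.

Suppose also that $\dim(L_i\cap\ker\pi)\le k$. A fold $\sigma\subset K_i$ then has $\operatorname{codim}_{L_i}L_\sigma\le k+1$, so deeper strata need not be inspected. For a piecewise linear mapping of $\mathbb R^m$ into itself with nonsingular pieces, $k=0$, and the folds lie on the facets across which the determinant changes sign. Part 1 thus extends the coherent orientation theorem to set-valued, nonsquare and infinite dimensional problems.

Example 2 shows that parts 2 and 3 do not extend to general convex cones. The next proposition shows that, for $Y=\mathbb R^m$, nothing more than purity can be said about the polyhedral cone in part 3.

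**Proposition 1.** *Let $m\ge2$ and let $E=E_1\cup\dots\cup E_k\subset\mathbb R^m$ be a union of convex polyhedral cones of dimension $m-1$. There is a polyhedral multifunction $M:\mathbb R^k\rightrightarrows\mathbb R^m$ without degenerate sheets such that $\pi\Sigma(M,0)=E$.*

*Proof.* Write $E_j=\{v\mid\ell_j(v)=0,\ a(v)\ge0\ \forall a\in\mathscr A_j\}$, where $\mathscr A_j$ is a finite set of linear forms, none vanishing identically on $\ker\ell_j$. Let $\psi_j(v)$ be the minimum of $\|v\|_\infty$ and the numbers $\max\{a(v),0\}$, $a\in\mathscr A_j$. Off the hyperplanes $\ker\ell_j$, define
$$\phi(v)=\big(\psi_j(v)\operatorname{sign}\ell_j(v)\big)_{j=1}^k.$$
Let $\operatorname{gph}M$ be the closure of the set of points $(\phi(v),v)$. It is a finite union of full polyhedral cones, so it has no degenerate sheet.

Near any $v\notin E$, the mapping $\phi$ has a Lipschitz extension, which coincides with $M^{-1}$. Thus no irregular point lies over $v$.

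If $v\in E_j$ and $\psi_j(v)>0$, there is a graph point $(u,v)$ with $u_j>0$. The values of all nearby graph points satisfy $\ell_j\ge0$, so $(u,v)$ is irregular. Such $v$ are dense in $E_j$, and $\pi\Sigma(M,0)$ is closed. □

Once regularity is known, its modulus is determined by the strata with open projection.

**Theorem 4.** *If $M$ is given by (1) and is metrically regular near $\bar z$, then*
$$\operatorname{reg}M(\bar z)=\max_{\sigma:\ \pi L_\sigma=Y}\ \sup_{\|v\|\le1}\ \inf\{\|u\|\mid(u,v)\in T_\sigma\}.\tag{9}$$

*Proof.* By (F2), $\operatorname{reg}M(\bar z)=\operatorname{reg}M_0(0)$. By homogeneity, (2) holds globally for $M_0$ with any larger constant. Since $G$ coincides with $z+T_\sigma$ near each $z\in\sigma$, we obtain the inequality $\ge$.

Let $\kappa$ exceed the right side of (9). There is no degenerate sheet, so by Lemma 5 the full components cover $G$. Let $D_1$ be the union of the proper subspaces among the $\pi L_{i,J}$ with $K_i$ full. If $z\in G$ and $\pi z\notin D_1$, Lemma 4 gives a stratum $\sigma$ with $\pi L_\sigma=Y$ and $T_\sigma\subset T(z)$. Lemma 1 therefore lifts every segment that misses $D_1$, with constant $\kappa$.

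For fixed $u$, the function $v\mapsto\mathrm d(u,M_0^{-1}(v))$ is finite and continuous by global regularity. We have just shown that it is $\kappa$-Lipschitz on segments missing $D_1$. A segment with an endpoint outside $D_1$ meets $D_1$ in finitely many points, and such segments are dense. By continuity the function is $\kappa$-Lipschitz on $Y$, which gives $\operatorname{reg}M_0(0)\le\kappa$. □

Formula (9) is a nonconvex, infinite dimensional counterpart of the reduction of Hoffman constants to linearly independent rows [14].

The second-order condition for subregularity in [8, Theorem 6] requires two families of operators to have closed range. For a constraint mapping that is not partitioned as in [8], folds give a test with finitely many multipliers and no closed range hypothesis, because $\pi L_\sigma$ is automatically closed on a fold.

**Theorem 5.** *Let $M$ be given by (1), with $F$ twice Fréchet differentiable at $\bar x$. Suppose there is $c>0$ such that*

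1. *$\|v\|\ge c\|u\|$ for every $(u,v)$ in a degenerate sheet, and*
2. *$\langle y_\sigma^*,\nabla^2F(\bar x)(u,u)\rangle\le-c\|u\|^2$ for every fold $\sigma$ and every $u$ with $(u,0)\in\operatorname{cl}\sigma$.*

*Then $M$ is metrically subregular at $(\bar x,0)$.*

*Proof.* Let $\sigma$ be a fold. By Lemma 3, each $(u,v)\in\operatorname{cl}\sigma$ is within a constant multiple of $\|v\|$ of a point $(\tilde u,0)\in\operatorname{cl}\sigma$. By the second assumption and Taylor's formula, there is $0<\delta<\min\{c,1\}$ such that, for all folds and all small $u$,
$$(u,v)\in\operatorname{cl}\sigma,\quad\|v\|<\delta\|u\|\quad\Longrightarrow\quad\langle y_\sigma^*,r(u)\rangle\le0.\tag{10}$$

Put $\varphi(u,v)=\|v+r(u)\|$ and $\kappa=\max\{4/\delta,2\gamma\}$, with $\gamma$ from Lemma 5. We claim that each small $z=(u,v)\in G$ with $y:=v+r(u)\ne0$ admits a small $z'\in G\setminus\{z\}$ such that
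$$\varphi(z')+\|z'-z\|/\kappa\le\varphi(z).\tag{11}$$

If $\|v\|\ge\delta\|u\|$, then $\|y\|\ge\|v\|/2\ge\delta\|z\|/4$, and $z'=0$ works.

Otherwise $z$ lies outside the closures of the degenerate sheets. For every fold with $z\in\operatorname{cl}\sigma$ we have $\langle y_\sigma^*,v\rangle=0$, so (10) gives $\langle y_\sigma^*,-y\rangle\ge0$. Lemma 5 provides $h\in T(z)$ with $\pi h=-y$ and $\|h\|\le\gamma\|y\|$. Near $0$, the remainder $r$ is Lipschitz with constant $1/(2\gamma)$. For small $t>0$, the point $z'=z+th\in G$ therefore satisfies $\varphi(z')\le(1-t/2)\|y\|$. This proves (11).

Apply (F4), with metric $\|z-z'\|/\kappa$, on the intersection of $G$ with a closed ball about $0$. By (11), every sufficiently small $z_0\in G$ lies within $\kappa\varphi(z_0)$ of a zero of $\varphi$. In view of (7), $\mathrm d(x,M^{-1}(0))\le\kappa\|y\|$ for all graph points $(x,y)$ near $\bar z$. This is metric subregularity. □

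## 5 Generic linear perturbations of semialgebraic multifunctions

The complex square and the second-order cone of Example 2 are semialgebraic, and all their irregular points lie over a single value. We show that this behavior is exceptional. The model is the purity of generic polar varieties in complex geometry [15]. For a general real graph, irregular points can lie on strata of very small dimension, and Theorem 1 is what allows us to move off those strata.

We use standard facts on semialgebraic sets and their dimension [2]. One of them is the following consequence of Hardt's triviality theorem [2, Theorem 9.3.2]. If $W\subset\mathbb R^k\times\mathbb R^l$ is semialgebraic, with fibers $W_A$, then
$$(\operatorname{cl}W)_A=\operatorname{cl}(W_A)\tag{12}$$
for all $A$ in an open dense semialgebraic subset of $\mathbb R^k$. Indeed, over each open piece of a trivializing partition, the pair $(\operatorname{cl}W,W)$ is a product.

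We also use the theorem of Ioffe [12]: for a closed semialgebraic multifunction into $\mathbb R^m$, the values of the irregular points form a set of dimension at most $m-1$.

**Theorem 6.** *Let $M:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed semialgebraic graph whose local dimension is at least $m-1$ at every point. There is an open dense semialgebraic set of matrices $A\in\mathbb R^{m\times n}$ with the following property. For every irregular point of $A+M$ and every ball centered there, the values of the irregular points in that ball form a set of dimension exactly $m-1$.*

*Proof.* Write $G=\operatorname{gph}M$ and $\pi_A(x,y)=Ax+y$. Identify $G$ with $\operatorname{gph}(A+M)$ through $(x,y)\mapsto(x,\pi_A(x,y))$. By (F3), the irregular points form the closed set
$$Z_A=\{z\in G\mid\pi_A^*y^*\in N(z;G)\text{ for some }y^*\ne0\}.$$
Let $W$ be the set of pairs $(A,z)$ such that $z\in Z_A$ and $\dim\pi_A(Z_A\cap B)\ge m-1$ for every ball $B$ centered at $z$. This set is semialgebraic and has closed fibers. We shall prove that
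$$z\in Z_A\quad\Longrightarrow\quad(A,z)\in\operatorname{cl}W.\tag{13}$$
Then (12) gives $Z_A=W_A$ for generic $A$, and Ioffe's bound completes the proof.

*Step 1: leaving the small strata.* Fix $A$ and $z\in Z_A$. Partition $G$ into finitely many smooth semialgebraic manifolds. Let $G_0$ be the closure of the union of those of dimension at most $m-2$. Then $G\setminus G_0$ is dense in $G$, and $\pi_AG_0$ is thin. By Theorem 1, $\operatorname{reg}(A+M)$ has no finite bound on $G\setminus G_0$ in any neighborhood of $z$.

Limiting normals are limits of proximal normals. Hence (F3) yields $z_1\in G\setminus G_0$ and a proximal normal $\nu_1=(x_1^*,y_1^*)$ to $G$ at $z_1$, with $\|y_1^*\|=1$, such that $\|z_1-z\|$ and $\|x_1^*-A^*y_1^*\|$ are as small as we wish.

*Step 2: finding an open set of normals.* The following dimension count is related to those in [5]. For small $t>0$, $z_1$ is the unique point of $G$ nearest to $z_1+t\nu_1$. For $b$ in a small ball about $z_1+t\nu_1$, select semialgebraically a nearest point $p(b)\in G$. The mapping
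$$b\mapsto\big(p(b),\ (b-p(b))/t\big)$$
is injective and has values close to $(z_1,\nu_1)$. Its image has dimension $n+m$ and lies in the union of the normal bundles of the manifolds of the partition. Each of these bundles is a manifold of dimension $n+m$.

The image therefore contains a nonempty open subset $\mathscr N$ of the normal bundle of one manifold $\sigma$. Every $(z',\nu)\in\mathscr N$ satisfies $\nu\in N(z';G)$. Since $z_1\notin G_0$ and $G_0$ is closed, we may assume $s:=\dim\sigma\ge m-1$.

Shrink $\mathscr N$ so that $(z',\nu)\mapsto\nu$ has constant rank on it. Fix $(z_2,\nu_2)\in\mathscr N$ and write $\nu_2=(x_2^*,y_2^*)$. Let $T$ be the tangent space of $\sigma$ at $z_2$, and let $Q$ be the Hessian of $\langle\nu_2,\cdot\rangle|_\sigma$ at its critical point $z_2$. The tangent space of $\mathscr N$ at $(z_2,\nu_2)$ consists of the pairs $(e,\dot\nu)$ with $e\in T$ and
$$\langle\dot\nu,e'\rangle=-Q(e,e')\qquad\forall e'\in T.$$
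By the constant rank theorem, $\Gamma=\{z'\mid(z',\nu_2)\in\mathscr N\}$ is a manifold whose tangent space at $z_2$ is $\ker Q$.

*Step 3: choosing the matrix.* Let $H=\nu_2^\perp\supset T$. A small rank-one change of $A$ gives a matrix $A'$ with $A'^*y_2^*=x_2^*$. This equation says that the $n$-dimensional space $K=\ker\pi_{A'}$ lies in $H$. Every nearby $n$-dimensional subspace of $H$ is the kernel belonging to another such matrix. We may therefore put $K$ in general position in $H$ while keeping $A'$ close to $A$. Note that $\pi_{A'}H=\ker y_2^*$. It remains to show that $(A',z_2)\in W$.

Suppose first that $\dim\ker Q\ge m-1$. Choose $K$ with $K+\ker Q=H$. Then $\Gamma\subset Z_{A'}$, and $\pi_{A'}|_\Gamma$ has rank $m-1$ at $z_2$. Thus $(A',z_2)\in W$.

Suppose now that $\dim\ker Q<m-1$. Choose $K$ so that $K+T=H$ and $Q$ is nondegenerate on $K\cap T$, which has dimension $s-m+1$. These conditions are Zariski open. They can be met, because $\operatorname{rank}Q\ge s-m+1$: take a subspace of $T$ of that dimension on which $Q$ is nondegenerate, and add a complement of $T$ in $H$.

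Choose linear coordinates on $\mathbb R^m$ whose last coordinate is $\langle y_2^*,\cdot\rangle$. Since $\pi_{A'}T=\ker y_2^*$, there are coordinates $(a,\xi)\in\mathbb R^{m-1}\times\mathbb R^{s-m+1}$ on $\sigma$, centered at $z_2$, in which
$$\pi_{A'}(a,\xi)=\pi_{A'}z_2+(a,g(a,\xi)),\qquad\nabla g(0)=0,\qquad\det\nabla^2_{\xi\xi}g(0)\ne0.$$
By the implicit function theorem, $\nabla_\xi g=0$ has a smooth solution $\xi(a)$ near $a=0$; if $s=m-1$, there is nothing to solve. At $(a,\xi(a))$, the covector $y^*(a)=(-\nabla_ag,1)$ is close to $y_2^*$, and $\pi_{A'}^*y^*(a)$ is normal to $\sigma$. Since $\mathscr N$ is open in the normal bundle, these points belong to $Z_{A'}$ for small $a$. Their values form the graph of a function of $a\in\mathbb R^{m-1}$. Again $(A',z_2)\in W$.

Since $(A',z_2)$ can be taken arbitrarily close to $(A,z)$, (13) follows. □

Some dimension assumption is necessary in Theorem 6. A graph of dimension less than $m-1$ is irregular at every point for every $A$, and its values form a set of dimension less than $m-1$. The theorem applies, for example, to the normal cone mapping of any nonempty closed convex semialgebraic subset of $\mathbb R^m$, whose graph is an $m$-dimensional Lipschitz manifold [17]. This includes second-order and semidefinite complementarity, which lie outside the polyhedral theory of [3, 8].
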